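\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\hh}[1]{\hat{\mathbf{#1}}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \bf An Optimal Partial Linearization Method}

\vspace{5pt}

{\Large \bf for Component-Wise Tolerances on Product Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We consider convex composite optimization on a product of $n$ sets and ask how
many linearized component problems must be solved to bring the gap of
\emph{every} component below a tolerance. Let $\kappa$ be the ratio of the
curvature of a component to the tolerance. Independent components require about
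$n\kappa$ problems, whereas the published estimates for coupled components give
$O(n^{2}\kappa)$. We prove that the randomized complexity is
$\Theta(n\kappa+n\sqrt{\kappa}\log n)$. Thus convex coupling costs only an
additive term, and this term is unavoidable. Without convexity, $\Omega(n^{2})$
problems may be necessary. The upper bound extends to individual tolerances,
curvatures, and solution costs. It is attained by a method that grants
decreasing discounts to the current components, so that only a shrinking share
of the system needs accurate treatment.
\end{abstract}

\section{Introduction} \label{s1}

Many large systems consist of subsystems that have their own constraints and
interact only through a smooth cost $f$. They lead to the problem
\begin{equation} \label{eq:1.1}
 \min_{\vv{x} \in X_{1}\times \dots \times X_{n}} \to
 \mu(\vv{x})=f(\vv{x})+\sum_{i=1}^{n} h_{i}(\vv{x}_{i}),
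\end{equation}
with convex sets $X_i$ and convex functions $h_i$. The conditional gradient
method \cite{FW56} and its composite version, the partial linearization (PL)
method \cite{MF81}, replace $f$ with a linear function. The resulting problem
splits into \emph{partial problems}
\begin{equation} \label{eq:1.2}
 \min_{\vv{y} \in X_{i}} \to \langle \vv{q},\vv{y}\rangle+h_{i}(\vv{y}).
\end{equation}
Each of them may be a shortest path problem or a linear program, so their number
is a natural measure of work. If $\vv{q}$ is the $i$-th partial gradient of $f$
at $\vv{x}$, then (\ref{eq:1.2}) yields the \emph{partial gap}
$\varphi_i(\vv{x})$, which is the amount subsystem $i$ would gain by revising
its decision at the current prices.

Konnov \cite{Kon17} proposed an adaptive PL method that changes a component only
if its gap is at least a threshold $\delta$. A stage of this method ends when
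all the $n$ gaps are below $\delta$. This guarantee is much stronger than a
small average gap. In a transportation network it says that each
origin-destination pair is nearly in equilibrium. The $\varepsilon$-complementary
slackness conditions of \cite{Ber88} and the stopping rule for structural
support vector machines in \cite{TJHA05} are requirements of the same kind.

What does this guarantee cost? Let $f$ be convex, let $L$ bound the Lipschitz
constants of its partial gradients, let $\rho$ bound the diameters of the sets
$X_i$, and set $\kappa=L\rho^{2}/\delta$. For separable $f$, the usual method
needs $O(\kappa)$ partial problems per component; see \cite{Jag13}. For general
$f$, the method of \cite{Kon17} also makes only $O(n\kappa)$ descent steps.
However, the search for a component with a large gap may take $n$ partial
problems before each step, which gives $O(n^{2}\kappa)$ in total.

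Other block conditional gradient methods use random \cite{LJSP13}, gap-based
\cite{OALDL16}, cyclic \cite{BPS15}, greedy \cite{BRZ23}, or cost-aware
\cite{BHPW24} selection; see also \cite{DPOSB26} for coupling constraints. Their
sublinear estimates concern aggregate measures such as the goal function or the
sum of the gaps, and linear rates need additional assumptions. For instance,
apart from the initial error, \cite[Theorem 2]{LJSP13} gives the expected total
gap $O(n^{2}L\rho^{2}/k)$ after $k$ steps. Making it less than $\delta$ again
takes $O(n^{2}\kappa)$ partial problems. One can do somewhat better by switching
to the threshold method after $k$ random steps. This costs
$O(k+n^{3}\kappa^{2}/k)$, that is, $O(n^{3/2}\kappa)$ at best. We know of no
better estimate that follows from earlier work.

In this paper we determine the complexity. For $\kappa\geq 512$, the optimal
expected number of partial problems is
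\begin{equation} \label{eq:1.3}
 \Theta\left(n\kappa+n\sqrt{\kappa}\,\log n\right).
\end{equation}
Hence, for $\kappa\geq\log^{2}n$, a coupled convex system is no harder, up to a
constant factor, than $n$ independent ones. The upper bound holds in a more
general form (Theorem \ref{thm:1}). If component $i$ has its own ratio
$\kappa_i$ and its partial problem costs $c_i$, then all the tolerances are met
at the cost $O(\sum_i c_i\kappa_i+\Lambda\sum_i c_i\sqrt{\kappa_i})$, where
$\Lambda$ is logarithmic in the data. The first sum is necessary even without
coupling. The lower bound in (\ref{eq:1.3}) holds for all randomized methods,
even if they know $f$ completely (Theorem \ref{thm:2}). For non-convex quadratic
$f$ we prove the lower bound $\Omega(n^{2})$ (Theorem \ref{thm:3}).

The difficulty is that repairing a few components may push others over the
threshold. We counter this by making the current value of each component
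slightly cheaper than all the alternatives. Any departure from it must then be
paid for out of the remaining error in the goal function. We also give an inner
procedure whose work is proportional to the size of this departure. As a result,
the inner tolerances can tend to zero while the extra work remains summable. The
discounts are summable too, so they distort each gap only slightly.

Several ingredients are known. The two-level control of tolerances comes from
\cite{Kon17}. Our basic cycle is a constant-parameter form of accelerated
coordinate descent \cite{FR15,QR16}. Solving proximal problems by conditional
gradient steps is the sliding technique of \cite{LZ16}, and the inner procedure
resembles the composite method of \cite{HJN15}. The accumulated discounts are a
polyhedral analogue of the recursive quadratic regularization in \cite{All18}.
The lower bounds use the sparsity argument of \cite{Jag13,Lan13} and randomly
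hidden chains as in \cite{WS16}. The new elements are the discounts, the
accounting of work in terms of departures, and the tree that forces the term
$n\sqrt{\kappa}\log n$.

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and
$I=\{1,\dots,n\}$. The vector $\vv{d}^{(i)}$ has the $i$-th component $\vv{d}_i$
and zeros elsewhere. The symbols $\EE$ and $\mathbb{P}$ denote expectation and
probability. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$, and
$\Theta(\cdot)$ are absolute.

\section{Problem formulation and preliminary properties}\label{s2}

We consider problem (\ref{eq:1.1}) under the following assumptions. Each set
$X_i\subset\mathbb{R}^{N_i}$ is non-empty, convex, and compact, with diameter at
most $\rho_i$. Each function $h_i$ is finite, convex, and lower semi-continuous
on $X_i$. The function $f$ is convex and differentiable on $\mathbb{R}^{N}$,
$N=\sum_i N_i$, and its gradient $\vv{g}=(\vv{g}_1,\dots,\vv{g}_n)$ satisfies
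\begin{equation}\label{eq:2.0}
 \|\vv{g}_i(\vv{x}+\vv{d}^{(i)})-\vv{g}_i(\vv{x})\|\leq L_i\|\vv{d}_i\|
 \quad \forall \vv{x},\vv{d}\in\mathbb{R}^N,\ i\in I.
\end{equation}
The positive numbers $L_i,\rho_i$ and a point $\vv{x}^0\in X=\prod_iX_i$ are
known. We can calculate partial gradients and values of $h_i$, and solve
(\ref{eq:1.2}) at the cost $c_i\geq1$. Ties are resolved by an arbitrary fixed
rule. Set
$$
 \varphi_i(\vv{x})=\max_{\vv{y}\in X_i}
 \left\{\langle \vv{g}_i(\vv{x}),\vv{x}_i-\vv{y}\rangle
 +h_i(\vv{x}_i)-h_i(\vv{y})\right\}.
$$
Given tolerances $\delta_i>0$, our task is to find a point
\begin{equation}\label{eq:2.1}
 \vv{x}\in X \quad\mbox{with}\quad \varphi_i(\vv{x})\leq\delta_i
 \quad\forall i\in I.
\end{equation}
We use the notation
$$
 C_i=L_i\rho_i^2,\quad \kappa_i=C_i/\delta_i,\quad s_i=\sqrt{c_iC_i},\quad
 S=\sum_{i\in I}s_i,\quad A=\sum_{i\in I}c_i\kappa_i,\quad
 R=\sum_{i\in I}c_i\sqrt{\kappa_i}.
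$$
Enlarging $L_i$ if necessary, we suppose that $\kappa_i\geq1$.

The method perturbs both parts of the goal function. For the smooth part, set
$$
 \sigma_i=L_i/\kappa_i=\delta_i/\rho_i^2,\quad
 \|\vv{x}\|_\sigma^2=\sum_{i\in I}\sigma_i\|\vv{x}_i\|^2,\quad
 \tilde f(\vv{x})=f(\vv{x})+0.5\|\vv{x}-\vv{x}^0\|_\sigma^2,
$$
and let $\tilde{\vv{g}}$ be the gradient of $\tilde f$. Since
$\sigma_i\leq L_i$, (\ref{eq:2.0}) gives
\begin{equation}\label{eq:2.2}
 \tilde f(\vv{x}+\vv{d}^{(i)})\leq\tilde f(\vv{x})
 +\langle\tilde{\vv{g}}_i(\vv{x}),\vv{d}_i\rangle+L_i\|\vv{d}_i\|^2.
\end{equation}

For the non-smooth part, we work with pairs consisting of a point and its
\emph{price}. Let
$Z_i^0=\{(\vv{y},\eta)\ |\ \vv{y}\in X_i,\ \eta\geq h_i(\vv{y})\}$. A
\emph{model} of component $i$ is the convex hull $Z_i$ of $Z_i^0$ and a finite
list of stored pairs from $X_i\times\mathbb{R}$. To minimize
$\langle\vv{q},\vv{y}\rangle+\eta$ over $Z_i$, it suffices to solve one partial
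problem and compare the result with the stored pairs. We say that $Z_i$ has
\emph{depth} at most $\Delta\geq 0$ if $\eta\geq h_i(\vv{y})-\Delta$ on $Z_i$.
By convexity of $h_i$, this needs to be checked only for the stored pairs.

An \emph{anchor} is a collection $(\vv{a},\alpha)$ of pairs
$(\vv{a}_i,\alpha_i)\in Z_i$, that is, an element of $Z=\prod_iZ_i$. Its value
and its \emph{error} are
$$
 F(\vv{a},\alpha)=\tilde f(\vv{a})+\sum_{i\in I}\alpha_i,\qquad
 \mathcal{E}=F(\vv{a},\alpha)-\inf_ZF.
$$
The infimum is finite because $X$ is compact and the prices are bounded below.
We first show that a small error in shallow models solves the original task.

\begin{lemma}\label{lm:1}
If $Z_i$ has depth at most $\delta_i/4$ and
$\mathcal{E}\leq\delta_i/(16\kappa_i)$, then $\varphi_i(\vv{a})\leq\delta_i$.
\end{lemma}
{\bf Proof.} Take $\vv{y}\in X_i$ and $\gamma=1/(4\kappa_i)$. Replace the $i$-th
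pair of the anchor with
$(1-\gamma)(\vv{a}_i,\alpha_i)+\gamma(\vv{y},h_i(\vv{y}))\in Z_i$. This
decreases $F$ by at most $\mathcal{E}$, so (\ref{eq:2.2}) yields
$$
 \langle\tilde{\vv{g}}_i(\vv{a}),\vv{a}_i-\vv{y}\rangle+\alpha_i-h_i(\vv{y})
 \leq\mathcal{E}/\gamma+\gamma C_i\leq\delta_i/2.
$$
Next, $h_i(\vv{a}_i)-\alpha_i\leq\delta_i/4$ and
$$
 \langle\vv{g}_i(\vv{a})-\tilde{\vv{g}}_i(\vv{a}),\vv{a}_i-\vv{y}\rangle
 =\sigma_i\langle\vv{x}_i^0-\vv{a}_i,\vv{a}_i-\vv{y}\rangle
 \leq\sigma_i\|\vv{x}^0_i-\vv{y}\|^2/4\leq\delta_i/4.
$$
It remains to add these three inequalities. \QED

One full PL step provides the initial anchor.

\begin{lemma}\label{lm:2}
Let $\vv{a}_i^0$ solve (\ref{eq:1.2}) with $\vv{q}=\vv{g}_i(\vv{x}^0)$ and let
$\alpha_i^0=h_i(\vv{a}_i^0)$ for $i\in I$. Then the error of
$(\vv{a}^0,\alpha^0)$ in the models $Z_i^0$ is at most $S^2$.
\end{lemma}
{\bf Proof.} Set $\vv{d}=\vv{a}^0-\vv{x}^0$ and
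$\lambda_i=\sqrt{C_i}/\sum_j\sqrt{C_j}$. Note that
$\tilde{\vv{g}}(\vv{x}^0)=\vv{g}(\vv{x}^0)$. By convexity and (\ref{eq:2.2}),
$$
 \tilde f(\vv{a}^0)\leq\sum_{i\in I}\lambda_i
 \tilde f(\vv{x}^0+\vv{d}^{(i)}/\lambda_i)
 \leq\tilde f(\vv{x}^0)+\langle\vv{g}(\vv{x}^0),\vv{d}\rangle
 +\sum_{i\in I}C_i/\lambda_i.
$$
The last sum equals $(\sum_i\sqrt{C_i})^2\leq S^2$. The number
$\tilde f(\vv{x}^0)+\langle\vv{g}(\vv{x}^0),\vv{d}\rangle+\sum_i\alpha_i^0$ is
the minimum over $Z^0$ of an affine minorant of $F$, hence it does not exceed
$\inf_{Z^0}F$. \QED

\section{The method with discounts}\label{s3}

Fix models $Z_i$, an anchor $(\vv{a},\alpha)$, and a number $t>0$. Define the
inner tolerances $\varepsilon_i=ts_i$. To measure departures from the anchor, we
add one more coordinate. Set $\hh{a}_i=(\vv{a}_i,\alpha_i,0)$ and
$$
 T_i=\left\{(1-\theta)\hh{a}_i+\theta(\vv{y},\eta,1)\ |\
 \theta\in[0,1],\ (\vv{y},\eta)\in Z_i\right\},\qquad T=\prod_{i\in I}T_i.
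$$
These sets are convex. An element of $T_i$ is written as
$\hh{w}_i=(\vv{w}_i,\eta(\hh{w}_i),\theta(\hh{w}_i))$, so that removing the hat
gives a point of $X_i$. We call $\theta(\hh{w}_i)$ the \emph{share} of the
component that has left the anchor. Introduce the linear functions
$$
 H_i^-(\hh{w}_i)=\eta(\hh{w}_i)+16\varepsilon_i\theta(\hh{w}_i),\qquad
 H_i^+(\hh{w}_i)=\eta(\hh{w}_i)+17\varepsilon_i\theta(\hh{w}_i),
$$
and set
$$
 H^\pm(\hh{w})=\sum_{i\in I}H_i^\pm(\hh{w}_i),\quad
 F^\pm(\hh{w})=\tilde f(\vv{w})+H^\pm(\hh{w}),\quad
 \Phi(\hh{w})=\sum_{i\in I}\varepsilon_i\theta(\hh{w}_i).
$$
Thus $F^-$ and $F^+=F^-+\Phi$ charge two slightly different fees for departures.
We also need the parameters
$$
 \beta_i=\frac1{\sqrt{\kappa_i}},\quad
 \tau=\frac1{\sum_j\sqrt{\kappa_j}},\quad p_i=\frac\tau{\beta_i},\quad
 B_i=2L_i\beta_i,\quad K=\lceil79/\tau\rceil,\quad W=1+\tau K.
$$
Then $\beta_i,\tau\in(0,1]$, $\sum_ip_i=1$, and $80\leq W\leq81$.

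The inner procedure makes an inexact proximal step in one component.

\medskip
\noindent{\bf Procedure (P).} The input is an index $i$, a vector
$\vv{q}\in\mathbb{R}^{N_i}$, and a point $\vv{z}\in X_i$. Define
$$
 Q(\hh{r})=\langle\vv{q},\vv{r}\rangle+0.5B_i\|\vv{r}-\vv{z}\|^2+H_i^-(\hh{r}),
$$
and set $\hh{r}^0=\hh{a}_i$, $j=0$.

{\em Step 1:} Find a minimizer $(\vv{p},\eta)$ of
$\langle\vv{q}+B_i(\vv{r}^j-\vv{z}),\vv{p}\rangle+\eta$ over $Z_i$. Set
$\hh{p}^j=(\vv{p},\eta,1)$ and
$G_j=\langle Q'(\hh{r}^j),\hh{r}^j-\hh{p}^j\rangle$.

{\em Step 2:} If $G_j\leq\varepsilon_i$, return $\hh{y}=\hh{r}^j$.

{\em Step 3:} Find a minimizer $\hh{r}$ of $Q$ on the segment
$[\hh{r}^j,\hh{p}^j]$, and then a minimizer $\hh{r}^{j+1}$ of $Q$ on the segment
$[\hh{a}_i,\hh{r}]$. Set $j=j+1$ and go to Step 1.
\medskip

Step 3 is explicit since $Q$ is quadratic. The next lemma says that both the
inexactness and the work of this procedure are proportional to shares.

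\begin{lemma}\label{lm:3}
Procedure (P) is finite. Its output $\hh{y}\in T_i$ satisfies
\begin{equation}\label{eq:3.1}
 \langle\vv{q}+B_i(\vv{y}-\vv{z}),\vv{y}-\vv{w}\rangle+H_i^-(\hh{y})
 \leq H_i^+(\hh{w})\quad\forall\hh{w}\in T_i,
\end{equation}
and it solves at most $2+4B_i\rho_i^2\theta(\hh{y})/\varepsilon_i$ partial
problems.
\end{lemma}
{\bf Proof.} Write $\varepsilon=\varepsilon_i$, $M=B_i\rho_i^2$, and
$Q_j=Q(\hh{r}^j)$. We have
$\langle Q'(\hh{r}^j),\hh{r}^j-\hh{a}_i\rangle\leq0$. This is trivial for $j=0$
and follows from the second minimization in Step 3 for $j>0$. Since $\hh{p}^j$
minimizes $\langle Q'(\hh{r}^j),\cdot\rangle$ over $Z_i\times\{1\}$, the
definition of $T_i$ gives
\begin{equation}\label{eq:3.2}
 \langle Q'(\hh{r}^j),\hh{r}^j-\hh{w}\rangle\leq\theta(\hh{w})G_j
 \quad\forall\hh{w}\in T_i.
\end{equation}
If $G_j\leq\varepsilon$, this implies (\ref{eq:3.1}). Otherwise Step 3 is
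executed and
\begin{equation}\label{eq:3.3}
 Q_{j+1}\leq Q_j-\gamma G_j+0.5M\gamma^2\quad\forall\gamma\in[0,1].
\end{equation}
Taking $\gamma=\min\{1,\varepsilon/M\}$, we obtain
\begin{equation}\label{eq:3.4}
 Q_j-Q_{j+1}>0.5\min\{\varepsilon,\varepsilon^2/M\}.
\end{equation}
Since $Q$ is bounded below on $T_i$, the procedure stops at some $j=J$, having
solved $J+1$ partial problems.

Suppose $J\geq1$. Then $\hh{r}^J\neq\hh{a}_i$, so
$\theta=\theta(\hh{r}^J)>0$. Set $e_j=Q_j-Q_J\geq0$. Convexity and
(\ref{eq:3.2}) with $\hh{w}=\hh{r}^J$ give $e_j\leq\theta G_j$. Hence
(\ref{eq:3.3}) with $\gamma=2\theta/(j+2)$ yields
$$
 e_{j+1}\leq\frac{j}{j+2}\,e_j+\frac{2M\theta^2}{(j+2)^2},\qquad 0\leq j<J.
$$
It follows that $e_1\leq M\theta^2/2$ and, by induction,
$e_j\leq2M\theta^2/(j+2)$ for $1\leq j\leq J$.

If $\varepsilon\geq M$, then $e_1\leq\varepsilon/2$ and (\ref{eq:3.4}) forces
$J=1$. If $\varepsilon<M$, take $j=\lceil2M\theta/\varepsilon\rceil$. Either
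$J\leq j$, or (\ref{eq:3.4}) gives
$(J-j)\varepsilon^2/(2M)\leq e_j\leq\varepsilon\theta$. In all the cases
$J\leq1+4M\theta/\varepsilon$. \QED

\medskip
\noindent{\bf Basic cycle.} Set $\hh{u}^0=\hh{z}^0=\hh{a}$. For
$k=0,\dots,K-1$, do the following.

{\em Step 1:} Set $\hh{v}^k=(1-\tau)\hh{u}^k+\tau\hh{z}^k$ and draw an index $i$
with probability $p_i$, independently of the past.

{\em Step 2:} Apply Procedure (P) with this index,
$\vv{q}=\tilde{\vv{g}}_i(\vv{v}^k)$, and $\vv{z}=\vv{z}_i^k$. Denote its output
by $\hh{y}_i^k$.

{\em Step 3:} Obtain $\hh{z}^{k+1}$ from $\hh{z}^k$ by replacing its $i$-th
component with $\hh{y}_i^k$. Set
$\hh{u}^{k+1}=\hh{v}^k+\beta_i(\hh{z}^{k+1}-\hh{z}^k)$.

The output is $\hh{x}=W^{-1}\bigl(\hh{u}^K+\tau\sum_{k=0}^{K-1}\hh{u}^k\bigr)$.
\medskip

\begin{proposition}\label{pro:1}
Let $\mathcal{E}$ be the error of the anchor. Then $\hh{x}\in T$,
\begin{equation}\label{eq:3.5}
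 \EE F^+(\hh{x})-\inf_TF^+\leq\mathcal{E}/8,
\end{equation}
and the expected cost of the partial problems in the cycle is at most
$160R+41\mathcal{E}/t^2$.
\end{proposition}
{\bf Proof.} Define $\hh{b}^0=\hh{a}$ and
$\hh{b}^{k+1}=(1-\tau)\hh{b}^k+\tau\hh{z}^k$. Induction gives
$\hh{u}_i^k=\beta_i\hh{z}_i^k+(1-\beta_i)\hh{b}_i^k$ for all $i$ and $k$. Hence
all the points of the cycle belong to $T$.

For every $i\in I$, let $\hh{y}_i^k$ be the output that Step 2 would give if $i$
were drawn. The collection $\hh{y}^k$ is determined by the previous iterations.
Let $\EE_k$ be the expectation conditional on them. Since $p_i\beta_i=\tau$,
\begin{equation}\label{eq:3.6}
 \EE_k\hh{u}^{k+1}=(1-\tau)\hh{u}^k+\tau\hh{y}^k.
\end{equation}

Fix $\hh{w}\in T$ and write $\vv{q}=\tilde{\vv{g}}(\vv{v}^k)$. From
(\ref{eq:2.2}) we have
$$
 \EE_k\tilde f(\vv{u}^{k+1})\leq\tilde f(\vv{v}^k)+\tau\sum_{i\in I}
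 \left[\langle\vv{q}_i,\vv{y}_i^k-\vv{z}_i^k\rangle
 +0.5B_i\|\vv{y}_i^k-\vv{z}_i^k\|^2\right].
$$
By (\ref{eq:3.1}), the expression in brackets is at most
$$
 \langle\vv{q}_i,\vv{w}_i-\vv{z}_i^k\rangle+H_i^+(\hh{w}_i)-H_i^-(\hh{y}_i^k)
 +0.5B_i\left(\|\vv{w}_i-\vv{z}_i^k\|^2-\|\vv{w}_i-\vv{y}_i^k\|^2\right).
$$
Since $0.5\tau B_i=p_i\sigma_i$, the last terms contribute
$\|\vv{w}-\vv{z}^k\|_\sigma^2-\EE_k\|\vv{w}-\vv{z}^{k+1}\|_\sigma^2$ in total.
Since $\tau(\vv{w}-\vv{z}^k)=(1-\tau)\vv{u}^k+\tau\vv{w}-\vv{v}^k$, convexity
gives
$$
 \tilde f(\vv{v}^k)+\tau\langle\vv{q},\vv{w}-\vv{z}^k\rangle
 \leq(1-\tau)\tilde f(\vv{u}^k)+\tau\tilde f(\vv{w}).
$$
Applying the linear function $H^-$ to (\ref{eq:3.6}) and combining these
relations, we obtain
$$
 \EE_k\left[F^-(\hh{u}^{k+1})+\|\vv{w}-\vv{z}^{k+1}\|_\sigma^2\right]
 \leq(1-\tau)F^-(\hh{u}^k)+\tau F^+(\hh{w})+\|\vv{w}-\vv{z}^k\|_\sigma^2.
$$
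Take expectations and sum over $k$. As $F^-$ is convex and
$F^-(\hh{a})=F^+(\hh{a})$, this gives
\begin{equation}\label{eq:3.7}
 W\left(\EE F^-(\hh{x})-F^+(\hh{w})\right)
 \leq F^+(\hh{a})-F^+(\hh{w})+\|\vv{w}-\vv{a}\|_\sigma^2.
\end{equation}

Set $m=\inf_ZF$, $m^+=\inf_TF^+$, and $D=F^+(\hh{a})-m^+\geq0$. Strong convexity
of $\tilde f$, applied at the midpoint of $\hh{a}$ and $\hh{w}$, yields
$\|\vv{w}-\vv{a}\|_\sigma^2\leq4D+4(F^+(\hh{w})-m^+)$. Letting
$F^+(\hh{w})\to m^+$ in (\ref{eq:3.7}), we get
\begin{equation}\label{eq:3.8}
 \EE F^-(\hh{x})-m^+\leq5D/W\leq D/16.
\end{equation}
Deleting the shares maps $T$ into $Z$. Therefore $F^-\geq m+16\Phi$ on $T$, and
$\mathcal{E}-D=m^+-m\geq0$. Together with (\ref{eq:3.8}), this bounds the
departures:
\begin{equation}\label{eq:3.9}
 16\,\EE\Phi(\hh{x})\leq\EE F^-(\hh{x})-m\leq D/16+\mathcal{E}-D\leq\mathcal{E}.
\end{equation}
Since $F^+=F^-+\Phi$, (\ref{eq:3.8}) and (\ref{eq:3.9}) imply (\ref{eq:3.5}).

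Finally, $p_ic_iB_i\rho_i^2=2\tau s_i^2$ and
$s_i^2/\varepsilon_i=\varepsilon_i/t^2$. By Lemma \ref{lm:3}, the conditional
expected cost of iteration $k$ is at most
$$
 \sum_{i\in I}p_ic_i\left(2+4B_i\rho_i^2\theta(\hh{y}_i^k)/\varepsilon_i\right)
 =2\tau R+8\tau\Phi(\hh{y}^k)/t^2.
$$
Summing (\ref{eq:3.6}) gives $\tau\sum_k\EE\hh{y}^k=W\EE\hh{x}-\hh{a}$. The
function $\Phi$ is linear and $\Phi(\hh{a})=0$, so the expected cost of the
cycle is at most $2\tau KR+8W\EE\Phi(\hh{x})/t^2$. It remains to use
(\ref{eq:3.9}) and $W\leq81$. \QED

Up to an additive constant, the fee in $F^+$ is the same as a discount
$17\varepsilon_i$ on the anchor. The upper level keeps this discount in the model
if it is small relative to $\delta_i$, and drops it otherwise.

\medskip
\noindent{\bf Method (Upper level).} Start with the models $Z_i^0$ and the anchor
from Lemma \ref{lm:2}. Stage $l=0,1,\dots$ begins with models $Z_i^l$ and an
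anchor $(\vv{a}^l,\alpha^l)$.

{\em Step 1:} Calculate all the gaps $\varphi_i(\vv{a}^l)$. If $\vv{a}^l$
satisfies (\ref{eq:2.1}), stop.

{\em Step 2:} Apply Basic cycle with $t=t_l=2^{-l}S$ and obtain $\hh{x}$.

{\em Step 3:} For each $i\in I$, set $\Delta_i=17t_ls_i$ if this number is at
most $\delta_i/8$, and $\Delta_i=0$ otherwise. Then set
\begin{gather*}
 Z_i^{l+1}={\rm conv}\left(Z_i^l\cup\{(\vv{a}_i^l,\alpha_i^l-\Delta_i)\}\right),\\
 \vv{a}_i^{l+1}=\vv{x}_i,\qquad
 \alpha_i^{l+1}=\eta(\hh{x}_i)-(1-\theta(\hh{x}_i))\Delta_i.
\end{gather*}

Each stage stores at most one new pair per component. For the analysis we let
the stages continue after termination, and denote by $\mathcal{E}_l$ the error of
the $l$-th anchor in the models $Z_i^l$. The indices with no discount at stage
$l$ form the non-random set $J_l=\{i\in I\ |\ 136\,t_ls_i>\delta_i\}$.

\begin{lemma}\label{lm:4}
For all $l$, we have $(\vv{a}^l,\alpha^l)\in Z^l$, each model $Z_i^l$ has depth
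at most $\delta_i/4$, and
\begin{equation}\label{eq:3.10}
 \EE\mathcal{E}_{l+1}\leq\EE\mathcal{E}_l/8+17t_l\sum_{i\in J_l}s_i.
\end{equation}
\end{lemma}
{\bf Proof.} At stage $l$, let $\Psi$ be the affine map that acts on component
$i$ by $(\vv{w},\eta,\theta)\mapsto(\vv{w},\eta-(1-\theta)\Delta_i)$. It maps $T$
onto $Z^{l+1}$ and $\hh{x}$ to the new anchor, which proves the first assertion.
The stage increases the depth by at most $\Delta_i$. The non-zero values of
$\Delta_i$ are at most $\delta_i/8$ and are halved at each stage, which proves
the second assertion. Next,
$$
 F(\Psi\hh{w})=F^+(\hh{w})-\sum_{i\in I}\Delta_i
 -17t_l\sum_{i\in J_l}s_i\theta(\hh{w}_i)\quad\forall\hh{w}\in T.
$$
The shares lie in $[0,1]$, hence
$\mathcal{E}_{l+1}\leq F^+(\hh{x})-\inf_TF^++17t_l\sum_{i\in J_l}s_i$. Now
(\ref{eq:3.10}) follows from (\ref{eq:3.5}). \QED

\section{Convergence rates}\label{s4}

Once all the discounts are kept, a stage divides the expected error by at least
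eight and divides $t_l^2$ only by four. The term $\mathcal{E}/t^2$ in Proposition
\ref{pro:1} then decreases geometrically. This leads to the main estimate. Set
$$
 \Lambda=\log_2\Bigl(2S^2\max_{i\in I}(\kappa_i/\delta_i)\Bigr)\geq1.
$$

\begin{theorem}\label{thm:1}
With probability one the method stops at a point satisfying (\ref{eq:2.1}). The
expected total cost of its partial problems is
\begin{equation}\label{eq:4.1}
 O\left(\sum_{i\in I}c_i\kappa_i+\Lambda\sum_{i\in I}c_i\sqrt{\kappa_i}\right),
\end{equation}
and the expected number of calculated partial gradients is
$O(\Lambda\sum_i\sqrt{\kappa_i})$.
\end{theorem}
{\bf Proof.} Let $\ell$ be the number of basic cycles executed before
termination. The last term in (\ref{eq:3.10}) is at most $17S^22^{-l}$, so Lemma
\ref{lm:2} and induction give $\EE\mathcal{E}_l\leq46S^22^{-l}$. By Lemmas
\ref{lm:1} and \ref{lm:4}, $\ell>l$ implies
$$
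 \mathcal{E}_l>\min_{i\in I}\frac{\delta_i}{16\kappa_i}=S^22^{-\Lambda-3}.
$$
Markov's inequality yields $\mathbb{P}(\ell>l)\leq2^{\Lambda+9-l}$. Hence $\ell$
is finite almost surely and $\EE\ell\leq\Lambda+12$.

Set $e_l=\EE\mathcal{E}_l/t_l^2$. Then $e_0\leq1$, and (\ref{eq:3.10}) becomes
$$
 e_{l+1}\leq e_l/2+68\sum_{i\in J_l}s_i/t_l.
$$
For fixed $i$, the numbers $1/t_l$ with $i\in J_l$ form a geometric progression
with ratio two and are less than $136s_i/\delta_i$. Their sum is at most
$272s_i/\delta_i$. Since $s_i^2/\delta_i=c_i\kappa_i$, we obtain
$$
 \sum_{l=0}^\infty e_l\leq2(1+68\cdot272A)=O(A).
$$

The event $\ell>l$ is determined before the cycle of stage $l$ begins. By
Proposition \ref{pro:1}, the expected cost of all the executed cycles is at most
$$
 \sum_{l=0}^\infty\left(160R\,\mathbb{P}(\ell>l)+41e_l\right)=O(\Lambda R+A).
$$
The initial step and the stopping tests add $(\ell+2)\sum_ic_i\leq(\ell+2)R$.
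This proves (\ref{eq:4.1}). The number of partial gradients is
$(\ell+2)n+\ell K$, which gives the last assertion. \QED

For equal data $L_i=L$, $\rho_i=\rho$, $\delta_i=\delta$, $c_i=1$, we have
$\Lambda=\log_2(2n^2\kappa^2)$. Since $\sqrt\kappa\log\kappa=O(\kappa)$, the
expected number of partial problems is
\begin{equation}\label{eq:4.2}
 O\left(n\kappa+n\sqrt\kappa\,\log n\right).
\end{equation}

\begin{remark}\label{rm:1}
Aggregate criteria are special cases. For small $\varepsilon>0$, the choice
$\delta_i=\varepsilon s_i/S$ certifies
$\mu(\vv{x})-\min_X\mu\leq\sum_i\varphi_i(\vv{x})\leq\varepsilon$, and the
leading term in (\ref{eq:4.1}) equals $(\sum_i\sqrt{c_iC_i})^2/\varepsilon$. For
equal data this is $n^2L\rho^2/\varepsilon$, the order that \cite{Kon17} obtains
for the descent steps alone.
\end{remark}

\section{Lower complexity bounds}\label{s5}

We now consider arbitrary randomized methods. A method knows $f$, the functions
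$h_i$, the numbers $L_i,\rho_i,\delta_i,c_i$, and a point $\vv{x}^0\in X$. It
learns about the sets $X_i$ only from \emph{queries} $(i,\vv{q})$, each of which
returns a solution of (\ref{eq:1.2}). There are no restrictions on $\vv{q}$ or on
the form of the output. We call a method \emph{valid} if it stops at a point
satisfying (\ref{eq:2.1}) with probability at least $1/2$, for every problem with
the given constants, in any dimension, and for every rule of resolving ties. All
the examples below have $h_i\equiv0$.

The first term in (\ref{eq:4.1}) is needed even for independent components.

\begin{proposition}\label{pro:2}
If $\kappa_i\geq16$ for all $i$, then every valid method has expected cost at
least $A/32$ on some problem with a separable convex quadratic function $f$.
\end{proposition}
{\bf Proof.} Take an integer $d\geq\max_i\kappa_i$, the coordinate vectors
$\vv{e}^0,\dots,\vv{e}^d$ of $\mathbb{R}^{d+1}$, and independent numbers
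$\lambda_{ij}$ uniformly distributed in $[1/2,1]$. Set $r_i=\rho_i/\sqrt2$,
$\vv{x}_i^0=r_i\vv{e}^0$, and
$$
 X_i=r_i\,{\rm conv}\{\vv{e}^0,\lambda_{i1}\vv{e}^1,\dots,\lambda_{id}\vv{e}^d\},
 \qquad f(\vv{x})=0.5\sum_{i\in I}L_i\|\vv{x}_i\|^2.
$$
A query returns the optimal vertex with the smallest index.

Fix the random choices of the method, a pair $(i,j)$ with $j\geq1$, and all the
numbers except $\lambda_{ij}$. All the runs in which the $j$-th vertex of $X_i$
is never returned coincide, so they have the same output $\vv{x}$, if any. If
$x_{ij}\neq0$, the feasibility condition
$x_{i0}+\sum_{k\geq1}x_{ik}/\lambda_{ik}=r_i$ holds for at most one value of
$\lambda_{ij}$. Hence, almost surely, a feasible output with $k_i$ non-zero
entries in $\vv{x}_i$ is preceded by at least $k_i-1$ queries to component $i$.

The entries of $\vv{x}_i\in X_i$ sum to at least $r_i/2$. If $k_i\leq d$, some
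vertex is orthogonal to $\vv{x}_i$, so
$\varphi_i(\vv{x})\geq L_i\|\vv{x}_i\|^2\geq C_i/(8k_i)$. Thus (\ref{eq:2.1})
implies $k_i\geq\kappa_i/8$, which is also true if $k_i>d$. Then
$k_i-1\geq\kappa_i/16$ for all $i$, and the cost is at least $A/16$ with
probability at least $1/2$. \QED

For the second term we hide a flow network among the components. Let
$\mathcal{V}$ be a tree with root $o$ and at most $n/2$ nodes. Suppose that each
path from a leaf to the root has exactly $k$ nodes and that there are at most
$2^{k-1}$ leaves. For $v\neq o$, let $v^+$ be the next node towards the root, and
call $v$ a predecessor of $v^+$. Fix numbers $\gamma_v\in[0,1]$ for $v\neq o$ and
a number $r\in(0,1/8]$. Terms containing $o^+$ are understood to be zero.

Choose independent uniformly random injections $\pi:\mathcal{V}\to I$ and
$\chi:\mathcal{V}\to\{1,\dots,d\}$. Let $\vv{e}^v$ be the coordinate vector of
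$\mathbb{R}^d$ with number $\chi(v)$, and let $U\subset\mathbb{R}^d$ be the ball
of radius $r$ centered at the origin. Define
$$
 \vv{b}=\sum_{v\ {\rm leaf}}\vv{e}^v,\qquad
 \vv{u}^v=\gamma_v\vv{e}^{v^+}-\vv{e}^v,\qquad
 X_{\pi(v)}={\rm conv}(U\cup\{\vv{u}^v\}),
$$
and set $X_i=U$ for the other indices. All the diameters are less than two, and
we take $\vv{x}^0=\vv{0}$. For each $\vv{x}\in X$ we fix a representation
$$
 \vv{x}_{\pi(v)}=\theta_v\vv{u}^v+\vv{w}^v,\qquad
 \theta_v\in[0,1],\quad\|\vv{w}^v\|\leq r.
$$
One can regard $\theta_v$ as the flow leaving node $v$. A query $(i,\vv{q})$
returns $\vv{u}^v$ if $i=\pi(v)$ and
$\langle\vv{q},\vv{u}^v\rangle<-r\|\vv{q}\|$. Otherwise it returns the
\emph{ball answer} $-r\vv{q}/\|\vv{q}\|$, taken to be $\vv{0}$ if $\vv{q}=\vv{0}$.

\begin{lemma}\label{lm:5}
Let $d$ be large enough in terms of $n,k,r$, and suppose that the initial
information of a method depends on $(\pi,\chi)$ only through $\vv{b}$. Then the
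probability that it makes at most $n(k/32-1)$ queries and outputs a point
$\vv{x}\in X$ with $\theta_o>1/4$ is at most $1/4$.
\end{lemma}
{\bf Proof.} We may assume $k\geq32$. Set $M=\lfloor nk/32\rfloor$. Interrupt the
method, with output $\vv{0}$, if it attempts more than $M-n$ queries. After the
output $\vv{x}$, append the $n$ queries $(i,\vv{x}_i)$. There are now at most $M$
queries.

Call coordinate $j$ \emph{heavy} for $\vv{q}$ if $|q_j|>r\|\vv{q}\|/2$. A vector
has at most $4/r^2$ heavy coordinates. The answer $\vv{u}^v$ is possible only if
$\chi(v)$ or $\chi(v^+)$ is heavy. Also, if $\vv{x}\in X$ and $\theta_o>1/4$,
then $\chi(o)$ is heavy for $\vv{x}_{\pi(o)}$, since this entry exceeds $1/8$ in
absolute value and $\|\vv{x}_{\pi(o)}\|\leq2$.

Consider an auxiliary run with the same random choices, in which initially only
the leaves are \emph{marked}. A query $(i,\vv{q})$ \emph{hits} $v$ if $i=\pi(v)$
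and at least one of $v,v^+$ is marked; for the root we require that $o$ be
marked. Such a query receives the true answer, and both $v$ and $v^+$ become
marked. Any other query receives the ball answer.

Let $\mathcal{G}$ be the event that some query in the auxiliary run has a heavy
coordinate $\chi(v)$ while $v$ is unmarked. Given $\pi$ and the random choices of
the method, this run can be generated by revealing $\chi(v)$ only when $v$
becomes marked. Each unrevealed value is conditionally uniform on a set of at
least $d-n$ coordinates. Hence
$$
 \mathbb{P}(\mathcal{G})\leq\frac{4Mn}{r^2(d-n)}\leq\frac1{20}
$$
for large $d$. Outside $\mathcal{G}$ the two runs coincide, and a feasible output
with $\theta_o>1/4$ makes one of the appended queries hit the root. It remains to
show that the auxiliary run hits the root with probability at most $1/5$.

The root must be marked before its first hit. If a non-leaf node $v$ is marked
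before its first hit, then its mark came from a hit of a predecessor $v'$. This
was the first hit of $v'$, and $v'$ was already marked because $v$ was not.
Continuing in this way, we find a path $v_1,\dots,v_k=o$ from a leaf whose nodes
are first hit at times $j_1<\dots<j_k\leq M$.

Fix this path, these times, $\chi$, the random choices of the method, and the
values of $\pi$ outside the path. At most one assignment of
$\pi(v_1),\dots,\pi(v_k)$ gives these first hitting times. Indeed, no node of the
path is hit before time $j_1$, so the $j_1$-th query is determined, and its index
must be $\pi(v_1)$. Then the $j_2$-th query is determined, and so on. There are
at least $(n/2)^k$ equally likely assignments. Summing over the paths and the
times, we bound the probability by
$$
 2^{k-1}\binom Mk\left(\frac2n\right)^k
 \leq2^{k-1}\left(\frac{2eM}{nk}\right)^k
 \leq2^{k-1}\left(\frac e{16}\right)^k\leq\frac15.
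$$
\QED

Suppose that $f$ depends on $(\pi,\chi)$ only through $\vv{b}$ and that
(\ref{eq:2.1}) forces $\theta_o>1/4$. By Lemma \ref{lm:5}, a valid method makes
more than $n(k/32-1)$ queries with probability at least $1/4$. So its expected
number of queries on some problem is at least
\begin{equation}\label{eq:5.1}
 n(k-32)/128.
\end{equation}

For equal data, let $V(n,\kappa)$ be the infimum over valid methods of the
worst-case expected number of queries. By rescaling the variables and the goal
function, we may take $L=1$, $\rho=2$, and $\delta=4/\kappa$.

\begin{theorem}\label{thm:2}
For all $n\geq1$ and $\kappa\geq512$,
$$
 V(n,\kappa)=\Theta\left(n\kappa+n\sqrt\kappa\,\log n\right).
$$
The lower bound holds already for convex quadratic $f$ and $h_i\equiv0$.
\end{theorem}
{\bf Proof.} The upper bound is (\ref{eq:4.2}). For the lower bound, write
$V=V(n,\kappa)$ and set
$$
 m=\lfloor\sqrt{\kappa/512}\rfloor,\qquad
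 \nu=\lfloor\log_2(n/(2m))\rfloor,\qquad r=\delta/(5n).
$$
Then $m\geq1$ and $16m^2\delta\leq1/8$. We claim that
\begin{equation}\label{eq:5.2}
 V\geq n(m\nu-32)/128.
\end{equation}
This is trivial if $\nu<1$. Otherwise, take the complete binary tree with $\nu$
levels and replace each vertex with a \emph{chain} $v_1,\dots,v_m$, where
$v_{j+1}^+=v_j$. The node $v_m$ is either a leaf or has two predecessors, which
are the first nodes of two further chains. This tree has $m(2^\nu-1)\leq n/2$
nodes and $2^{\nu-1}$ leaves, and $k=m\nu$. Set $\gamma_v=3/4$ for the first
nodes of chains and $\gamma_v=1$ for the other nodes. Take
$$
 f(\vv{x})=0.5\Bigl\|\vv{b}+\sum_{i\in I}\vv{x}_i\Bigr\|^2.
$$
It satisfies (\ref{eq:2.0}) with $L_i=1$. In view of (\ref{eq:5.1}), it suffices
to prove that $\theta_o>1/4$ for each $\vv{x}$ satisfying (\ref{eq:2.1}).

Define the inflow $\omega_v=1$ for a leaf and
$\omega_v=\sum_{w:\,w^+=v}\gamma_w\theta_w$ otherwise, and the excess
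$\xi_v=\omega_v-\theta_v$. All the partial gradients equal
$\vv{p}=\vv{b}+\sum_i\vv{x}_i$, where $\|\vv{p}\|\leq3n$ and
$\|\vv{p}-\sum_v\xi_v\vv{e}^v\|\leq nr$. Therefore
$$
 \delta\geq\langle\vv{p},\vv{x}_{\pi(v)}-\vv{u}^v\rangle
 \geq(1-\theta_v)(\xi_v-\gamma_v\xi_{v^+})-5nr.
$$
Since $5nr=\delta$, we obtain
\begin{equation}\label{eq:5.3}
 \theta_v\leq1/2\quad\Longrightarrow\quad\xi_v\leq\gamma_v\xi_{v^+}+4\delta.
\end{equation}

Call a chain \emph{light} if $\theta_{v_1}\leq1/4$ and
$\gamma_{v_1}\xi_{v_1^+}\leq12m\delta$. Inside a chain we have
$\theta_{v_{j+1}}=\theta_{v_j}+\xi_{v_j}$. For a light chain, (\ref{eq:5.3}) and
induction give
$$
 \theta_{v_j}\leq1/4+16(j-1)m\delta\leq3/8,\qquad
 \xi_{v_j}\leq(12m+4j)\delta\leq16m\delta
$$
for $j=1,\dots,m$. Hence $\omega_{v_m}\leq1/4+16m^2\delta\leq3/8$, and $v_m$ is
not a leaf. Its predecessors $w,w'$ satisfy
$(3/4)(\theta_w+\theta_{w'})\leq3/8$, so one of these two flows is at most $1/4$.
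As $(3/4)\xi_{v_m}\leq12m\delta$, the corresponding chain is light. Thus each
light chain has a light chain farther from the root. Since the tree is finite, no
chain is light. For the chain containing the root this means $\theta_o>1/4$,
which proves (\ref{eq:5.2}).

Proposition \ref{pro:2} gives $V\geq n\kappa/32\geq16nm^2$. Also
$\nu\geq\log_2n-\log_2(4m)\geq\log_2n-2m$. Hence (\ref{eq:5.2}) yields
$$
 nm\log_2n\leq128V+34nm^2\leq131V.
$$
It remains to note that $m\geq\sqrt\kappa/46$. \QED

In this example the tree has to branch, which limits its depth. Without
convexity a single path suffices.

\begin{theorem}\label{thm:3}
Let $n\geq2$ and $\kappa\geq32$. Suppose a method is valid for equal data and all
quadratic functions $f$ satisfying (\ref{eq:2.0}), convex or not. Then its
expected number of queries is at least $n(\lfloor n/2\rfloor-32)/128$ on some
problem with $\max_Xf-\min_Xf=O(nL\rho^2)$.
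\end{theorem}
{\bf Proof.} Again let $L=1$, $\rho=2$, $\delta=4/\kappa\leq1/8$, and
$r=\delta/(5n)$. Take the path $1,\dots,k$ with the root $k=\lfloor n/2\rfloor$
and all $\gamma_v=1$. Set
$$
 f(\vv{x})=\sum_{i\in I}\langle\vv{b},\vv{x}_i\rangle
 +\sum_{i<j}\langle\vv{x}_i,\vv{x}_j\rangle.
$$
The vector $\vv{g}_i(\vv{x})=\vv{b}+\sum_{j\neq i}\vv{x}_j$ does not depend on
$\vv{x}_i$, so (\ref{eq:2.0}) holds. In the list $\vv{b},\vv{u}^1,\dots,\vv{u}^k$,
neighboring vectors have scalar product $-1$ and all other distinct vectors are
orthogonal. Put $\theta_0=1$ and $\theta_{k+1}=0$. On $X$ we have
$f(\vv{x})=-\sum_v\theta_{v-1}\theta_v+O(n^2r)$, which is $O(n)$ in absolute
value. If (\ref{eq:2.1}) holds, then
$$
 \delta\geq\langle\vv{g}_{\pi(v)}(\vv{x}),\vv{x}_{\pi(v)}-\vv{u}^v\rangle
 \geq(1-\theta_v)(\theta_{v-1}+\theta_{v+1})-5nr.
$$
Hence $\theta_{v-1}\geq1/2$ implies $\theta_v\geq1-4\delta\geq1/2$. By induction
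$\theta_k\geq1/2$, and (\ref{eq:5.1}) applies. \QED

For fixed $\kappa$, each threshold step of \cite{Kon17} decreases the goal
function by a fixed fraction of $L\rho^2$. On the problems of Theorem
\ref{thm:3}, the number of such steps is therefore at most linear in $n$, and the
number of partial problems is at most quadratic. So the full search over
components has the optimal order in $n$ in this non-convex setting.

\section{Some examples of applications}\label{s6}

We apply Theorem \ref{thm:1} with $c_i=1$ to two classes of problems. The
Cauchy--Schwarz inequality gives $\Lambda R\leq\Lambda\sqrt{nA}$, so the expected
number of partial problems is $O(A+n\Lambda^2)$. The notation introduced below is
local to each example.

\subsection{Network equilibrium problems}

Consider the elastic demand model from \cite{Kon17}, with $n$ origin-destination
pairs. Pair $i$ has a demand $v_i\in[0,\gamma_i]$, which is split into path flows
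$u_p$, and a continuous non-increasing inverse demand function $\psi_i$. The cost
of each arc is a positive non-decreasing function of its total flow, with
Lipschitz constant $L$. Suppose that the paths are simple and have at most $k$
arcs.

Let $\vv{x}_i$ consist of the arc flows of pair $i$ and its demand. Let $f$ be
the sum of the integrals of the arc costs, and let
$h_i(\vv{x}_i)=-\int_0^{v_i}\psi_i(t)dt$. We can take $L_i=L$ and
$\rho_i^2=(2k+1)\gamma_i^2$. If $g_p$ is the cost of path $p$ and $\lambda_i$ is
the least path cost for pair $i$, then
$$
 \varphi_i(\vv{x})=\sum_pu_p(g_p-\lambda_i)
 +\max_{0\leq v\leq\gamma_i}\int_{v_i}^v(\psi_i(t)-\lambda_i)dt,
$$
where the sum is over the paths of this pair. The two terms are its losses from
wrong routes and from a wrong demand.

Require the loss of every pair to be at most $\varepsilon$ per unit of its
maximal demand, that is, $\delta_i=\varepsilon\gamma_i$. With
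$\Gamma=\sum_i\gamma_i$, we have $A\leq n+(2k+1)L\Gamma/\varepsilon$. The
expected number of partial problems is thus
$$
 O\left(kL\Gamma/\varepsilon+n\Lambda^2\right).
$$
The leading term does not depend on how the demand is divided among the pairs.
Obtaining the same guarantee from the total gap, as in Remark \ref{rm:1}, would
multiply it by $\Gamma/\min_i\gamma_i\geq n$.

Each partial problem consists of one shortest path calculation and one scalar
minimization. The method changes the arc lengths by at most
$(\sigma_i+B_i)\gamma_i$, which tends to zero with $\varepsilon$, so they remain
positive for small $\varepsilon$.

\subsection{Classification problems}

In a structural support vector machine \cite{TJHA05,LJSP13}, each of the $n\geq2$
examples has a finite set of labels $y$, with losses $l_{iy}$ and feature vectors
$\vv{p}_{iy}$ of norm at most $r$. The dual problem is
$$
 \min_\alpha\to0.5\lambda\|\vv{w}\|^2-\frac1n\sum_{i,y}\alpha_{iy}l_{iy},\qquad
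 \vv{w}=\frac1{\lambda n}\sum_{i,y}\alpha_{iy}\vv{p}_{iy},
$$
where $\lambda>0$ and each $\alpha_i$ is a probability vector. Take
$\vv{x}_i=\sum_y\alpha_{iy}(\vv{p}_{iy},\omega l_{iy})$ with a small
$\omega>0$, and let $h_i$ be the linear term of example $i$. Then
$L_i=1/(\lambda n^2)$, we can take $\rho_i=3r$, and a partial problem is one
maximization over the labels. With
$\xi_{iy}=l_{iy}-\langle\vv{w},\vv{p}_{iy}\rangle$, we have
$$
 n\varphi_i(\vv{x})=\max_y\xi_{iy}-\sum_y\alpha_{iy}\xi_{iy}.
$$
By (\ref{eq:4.2}), this violation is brought to at most $\varepsilon$ for every
example with $O(r^2/(\lambda\varepsilon)+n\log^2n)$ maximizations in expectation.
The leading term is the one obtained in \cite{LJSP13} for the average violation.

\section{Conclusions}

For convex composite problems on a product of $n$ sets, making every partial gap
small has the randomized complexity $\Theta(n\kappa+n\sqrt\kappa\log n)$. The
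first term is the cost of independent components, and the second is the whole
cost of their coupling. For non-convex problems the dependence on $n$ can be
quadratic.

Our estimates count partial problems and partial gradients rather than arithmetic
operations. The method uses the constants $L_i$ and $\rho_i$, its numerical
parameters were chosen to shorten the proofs, and it has not been tested
computationally. The lower bounds require large dimensions, and for unequal data
we have matched only the first term of (\ref{eq:4.1}). A version with line-search
and an extension to monotone variational inequalities are left for further study.

\end{document}
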